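# Convergence Rate of a Randomized Incremental Subgradient Method with Unknown Optimal Value and Unknown Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a sum of convex functions over a compact convex set, using the subgradient of one randomly chosen component at a time. Fast convergence rates are known when either the optimal value or the growth of the cost around the solution is given. For problems with a unique solution, we show that neither is needed. A single method, given only bounds on the subgradients and on the diameter of the set, attains the optimal rate for every growth function simultaneously. It evaluates no function values and loses no logarithmic or iterated logarithmic factor. In particular, it converges linearly at a sharp minimum, and its expected error after $N$ steps is $O(1/(\mu N))$ under quadratic growth with an unknown modulus $\mu$.

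Optimality is among methods that observe only sampled subgradients, and holds up to absolute constants in the work and in the accuracy. For problems with several solutions, we obtain the same estimate with one additional term.

**Keywords:** nondifferentiable optimization, incremental subgradient methods, stochastic convex optimization, growth conditions, parameter-free methods.

## 1 Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in X, \tag{1}$$

where each $f_i:\Re^n\to\Re$ is convex and $X$ is nonempty, convex, and compact. Its optimal value and solution set are denoted by $f^*$ and $X^*$. The randomized incremental subgradient method is

$$x_{t+1}=\mathcal P_X\big[x_t-\alpha_t g(\omega_t,x_t)\big]. \tag{2}$$

Here $\mathcal P_X$ is the projection on $X$, the index $\omega_t$ is uniform on $\{1,\dots,m\}$ and independent of the past, and $g(i,x)\in\partial f_i(x)$ has norm at most $C$.

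Nedić and Bertsekas [12] estimated the convergence rate of this method and of its cyclic counterpart. Their fastest rates hold under a growth condition

$$f(x)-f^*\ge\mu\,\big(dist(x,X^*)\big)^{1+p},\qquad p\ge0. \tag{3}$$

These rates are obtained either by tuning the stepsize to $\mu$, or by a version of the stepsize of Polyak [14]. The latter adapts to $\mu$ and $p$, but it requires $f^*$ and repeated evaluation of all $m$ components. For unknown $f^*$, they use target levels, as do Goffin and Kiwiel [7]. The resulting estimates concern only a preset tolerance and do not benefit from Eq. (3). This raises the question of what it costs a randomized method to know neither $f^*$ nor the growth.

With exact function values and subgradients, the restart scheme of Renegar and Grimmer [16] adapts to Eq. (3) at a logarithmic cost. Jiang, Tang, and Zhang [9] recently gave optimal parameter-free methods of the bundle-level type.

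With sampled subgradients, the optimal rates for known growth are given by Hazan and Kale [8], and Ramdas and Singh [15]. Juditsky and Nesterov [10] adapt to unknown uniform convexity within logarithmic factors. Related results under growth conditions, also with logarithmic factors, are due to Xu, Lin, and Yang [18], Liu et al. [11], Asi, Levy, and Duchi [1], and, for sharp minima, Davis, Drusvyatskiy, and Charisopoulos [4]. Zhu et al. [19] adapt to an individual function of one variable, again within logarithmic factors. For unknown strong convexity, Carmon and Hinder [2] reduce the loss to iterated logarithms. They also prove in [3] that some loss is unavoidable in adapting to an unknown initial distance.

We show that adaptation to unknown growth costs only an absolute constant when the solution is unique. Let $R$ bound the diameter of $X$. Suppose that $f$ grows with slope at least $mC/\kappa_j$ at distances $2^{-j}R$ or more from the solution. Without being told the numbers $\kappa_j$, our method comes within $2^{-J}R$ of the solution with probability $1-\delta$ after

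$$O\Big(\kappa_1^2+\cdots+\kappa_J^2+\kappa_J^2\ln\frac1\delta\Big)$$

component subgradients. We prove a lower bound of the same order, with the accuracy changed by a factor of 8, for methods that know the $\kappa_j$ and observe only sampled subgradients. There is no conflict with [3], because the sum counts all distances from $R$ downward.

The main difficulty is that a search for the right stepsize requires several trials, while at the highest accuracy we can afford only a constant number of them. We overcome it by adding to $f$ a linear function that magnifies an observed slope. Cheaper trials can then determine how far that slope extends. Linear perturbations were used in [19] for lower bounds. We also use the robust selection rule of Nemirovski and Yudin [13], which Davis et al. [5] combined with proximal steps, and self-correcting random walks in the spirit of Feige et al. [6].

The method needs $C$ and $R$, we count only subgradient evaluations, and our constants are far too large for practical use. When $X^*$ is not a single point, our estimate has an additional term that we have not been able to remove.

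Section 2 states the rate estimates. Section 3 constructs and analyzes the method, and Section 4 gives the lower bound.

## 2 Convergence Rate Estimates for Unknown $f^*$ and Unknown Growth

Norms are Euclidean, and a prime denotes transposition. The following is in force in all sections.

**Assumption 2.1:** (Known Bounds). We are given $C>0$ and $R>0$ such that $X$ has diameter at most $R$, and $\|g\|\le C$ for all $g\in\partial f_i(x)$, $x\in X$, and $i=1,\dots,m$.

Let $r_j=2^{-j}R$ and fix $x^*\in X^*$. We call a sequence $1\le\kappa_1\le\dots\le\kappa_J$ *admissible* if, for $j=1,\dots,J$,

$$f(x)-f^*\ge\frac{mC}{\kappa_j}\|x-x^*\|,\qquad\forall\,x\in X\text{ with }\|x-x^*\|\ge r_j. \tag{4}$$

We write

$$T_J=\kappa_1^2+\dots+\kappa_J^2.$$

We allow $J=0$, with $T_0=0$ and $\kappa_0=1$. By compactness, every problem with a unique solution has admissible sequences of every length.

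**Proposition 2.1:** There are an absolute constant $c$ and a method with the following property. Given $C$, $R$, an integer $N$, and $\delta\in(0,1/4]$, the method evaluates at most $N$ subgradients of independently sampled components and returns $\hat x\in X$. For every admissible sequence such that

$$N\ge c\Big(T_J+\kappa_J^2\ln\frac1\delta\Big), \tag{5}$$

we have with probability at least $1-\delta$

$$f(\hat x)-f^*<mCr_J\sqrt{\frac{c\ln(1/\delta)}{N}}\le\frac{mCr_J}{\kappa_J},\qquad\|\hat x-x^*\|\le r_J. \tag{6}$$

The proof is given in Section 3. It uses only that

$$F=\frac{f}{mC}$$

has unbiased stochastic subgradients $g(\omega,x)/C$ of norm at most 1. It therefore applies to general stochastic convex optimization with bounded subgradients. We write $F^*=f^*/(mC)$, and note that $F$ is 1-Lipschitz on $X$.

Our first consequence concerns the expected work, which is the criterion used in [12].

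**Proposition 2.2:** Run the method independently with $\delta=1/4$ and $N=1,2,4,\dots$. For every admissible sequence, the expected number of component subgradients used until some output satisfies $f(\hat x)-f^*<mCr_J/\kappa_J$ is at most $20cT_J$, provided $J\ge1$.

**Proof:** Since $\kappa_J^2\le T_J$, Eq. (5) holds for $N\ge2.5cT_J$. Let $N_0\le5cT_J$ be the first such power of 2. The runs up to and including $N_0$ cost at most $2N_0$. For $a\ge1$, the run with budget $2^aN_0$ is needed with probability at most $4^{-a}$. The expected total is thus at most $3N_0$. **Q.E.D.**

We next specialize to Eq. (3). The symbol $c_p$ stands for constants that depend only on $p$.

**Proposition 2.3:** Let $R$ be the diameter of $X$, and let Eq. (3) hold on $X$ with $X^*=\{x^*\}$.

(a) If $p=0$ and $N\ge c(mC/\mu)^2\big(J+\ln(1/\delta)\big)$, then $\|\hat x-x^*\|\le2^{-J}R$ with probability at least $1-\delta$.

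(b) If $p>0$, then for every $N\ge1$, with probability at least $1-\delta$,

$$f(\hat x)-f^*\le c_p\,\mu^{-1/p}\Big(\frac{m^2C^2\ln(1/\delta)}{N}\Big)^{\frac{1+p}{2p}}.$$

(c) There is a method whose only inputs are $C$, $R$, and $N$, which uses at most $N$ component subgradients and, for every $p>0$, satisfies

$$E\{f(\hat x)\}-f^*\le c_p\,\mu^{-1/p}\Big(\frac{m^2C^2}{N}\Big)^{\frac{1+p}{2p}}.$$

**Proof:** Let $\nu=\mu/(mC)$. Some point of $X$ is at distance at least $R/2$ from $x^*$, so $\nu(R/2)^p\le1$. Hence $\kappa_j=1/(\nu r_j^p)$ is admissible, and part (a) follows.

(b) Put $\epsilon(s)=s(s/\nu)^{1/p}$ and $s=\sqrt{\ln(1/\delta)/N}$. Let $J$ be the largest index that satisfies Eq. (5). If there is none, take $J=0$; the first inequality in Eq. (6) is then trivial. Since $J+1$ violates Eq. (5) and $T_{J+1}\le c_p\kappa_{J+1}^2$, we have $r_J\le c_p(s/\nu)^{1/p}$. Thus $F(\hat x)-F^*\le c_p\epsilon(s)$, which is the claim.

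(c) We have $\epsilon(1)\ge R/2$, so we may assume that $N\ge4$. For $a=1,\dots,A=\lfloor\log_4N\rfloor$, put

$$N_a=\lfloor2^{-a-1}N\rfloor,\qquad\delta_a=e^{-2^a},\qquad s_a=\sqrt{2^{a+1}/N_a}.$$

Then $s_a\le3\cdot2^a/\sqrt N$ and $s_A\ge1$. Let $x_a$ be the output of a run with parameters $N_a$ and $\delta_a$.

Starting from any $y_0\in X$, we define $y_a$ as follows. Estimate $F(y_{a-1})-F(x_a)$ by the average of $N_a$ values $g'(y_{a-1}-x_a)$, where $g$ is a stochastic subgradient of $F$ at an independent uniform point of the segment $[x_a,y_{a-1}]$. Set $y_a=x_a$ if the estimate exceeds $s_a\|y_{a-1}-x_a\|$, and $y_a=y_{a-1}$ otherwise. The output is $y_A$, and the total work is at most $N$.

By Hoeffding's inequality, the estimate errs by at most $s_a\|y_{a-1}-x_a\|$ with probability at least $1-2\delta_a$. In that case

$$F(y_a)\le F(y_{a-1}),\qquad F(y_a)\le F(x_a)+2s_a\|y_a-x_a\|.$$

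Suppose also that $F(x_a)-F^*\le c_p\epsilon(s_a)$. We bound $\|y_a-x^*\|$ and $\|x_a-x^*\|$ by Eq. (3), and the second inequality gives $F(y_a)-F^*\le c_p\epsilon(s_a)$. Therefore

$$\text{Prob}\big\{F(y_A)-F^*>c_p\epsilon(s_a)\big\}\le3\sum_{b\ge a}\delta_b\le6\delta_a.$$

Moreover, $F(y_A)-F^*\le R\le2\epsilon(s_A)$ always. Since $\sum_a\delta_a2^{a(1+1/p)}<\infty$, the result follows. **Q.E.D.**

## 3 A Randomized Method with a Dynamic Stepsize

Let $\Lambda=\lceil\ln(1/\delta)\rceil+6$. Let $I\ge1$ be an integer, which will be chosen so that $\Lambda4^I$ is proportional to $N$. The method works at *levels* $k=0,\dots,I$, with parameters

$$s_k=2^{-k-7},\qquad\ell_k=I-k+1,\qquad n_k=2048\Lambda\ell_k,\qquad q_k=\Lambda2^{I-k}.$$

Level $k$ detects slopes of order $s_k$, at a cost of order $4^k$ per trial.

The following quantities appear only in the analysis. Fix an admissible sequence. Let $J_k$ be the largest $j\in\{1,\dots,J\}$ with $\kappa_j<2^k$, or 0 if there is none, and put

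$$\phi_k=r_{J_k},\qquad d(x)=\|x-x^*\|,\qquad d_k(x)=\max\{d(x),\phi_k\}.$$

Thus $\phi_0=R$, and $\phi_k$ is the distance down to which level $k$ is reliable. We assume that

$$\kappa_J<2^I,\qquad4T_J\le\Lambda4^I, \tag{7}$$

which will follow from Eq. (5). Then $J_I=J$. Since $\kappa_j\ge2^{k-1}$ for $j>J_{k-1}$, we also have

$$\sum_{k=1}^I4^k(J_k-J_{k-1})\le\Lambda4^I. \tag{8}$$

### 3.1 Proximal Steps with a Diminishing Stepsize

For $x\in X$, $w\in\Re^n$, and $\gamma>0$, define

$$y(w,\gamma)=\arg\min_{y\in X}\Big\{F(y)+w'y+\frac{\|y-x\|^2}{2\gamma}\Big\},\qquad v(w,\gamma)=\frac{x-y(w,\gamma)}{\gamma}.$$

The point $x$ will be clear from the context. Both vectors are continuous in $\gamma$. With $N_X$ denoting the normal cone, the optimality condition is

$$v(w,\gamma)-w\in(\partial F+N_X)\big(y(w,\gamma)\big). \tag{9}$$

**Lemma 3.1:** Write $y=y(w,\gamma)$ and $v=v(w,\gamma)$.

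(a) If $\tilde\gamma\le\gamma$ and $\tilde v=v(w,\tilde\gamma)$, then $\|v\|\le\|\tilde v\|$ and $\tilde v'v\ge\|v\|^2$.

(b) We have $\gamma\|v\|\le R$. If $w=0$, then $\gamma\|v\|\le d(x)$.

(c) We have $F(y)-F^*\le(\|v\|+\|w\|)\,d(y)$. If $\|v\|+\|w\|\le128s_k$, then $d(y)\le\phi_k$.

**Proof:** (a) The monotonicity of $\partial F+N_X$ and Eq. (9) give

$$(\gamma+\tilde\gamma)\,\tilde v'v\ge\gamma\|v\|^2+\tilde\gamma\|\tilde v\|^2.$$

By the Schwarz inequality, $(\|\tilde v\|-\|v\|)(\gamma\|v\|-\tilde\gamma\|\tilde v\|)\ge0$, which excludes $\|v\|>\|\tilde v\|$. The second claim now follows from the display.

(b) The first claim holds because $x,y\in X$. For the second, compare the minimized function at $y$ and at $x^*$.

(c) The first claim follows from Eq. (9). If $d(y)>\phi_k$, then $J_k\ge1$, and Eq. (4) gives $F(y)-F^*>2^{-k}d(y)=128s_kd(y)$. This proves the second. **Q.E.D.**

We compute $y(w,\gamma)$ by applying the method (2) to the regularized problem.

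**Lemma 3.2:** Let $z_1\in X$, let $g_t=g(\omega_t,z_t)/C$, and let

$$z_{t+1}=\mathcal P_X\Big[z_t-\frac1t\big(z_t-x+\gamma w+\gamma g_t\big)\Big].$$

Then $E\{\|z_{M+1}-y(w,\gamma)\|^2\}\le4\gamma^2/M$.

**Proof:** By Eq. (9), the point $y=y(w,\gamma)$ is fixed by the iteration when $g_t$ is replaced by a suitable $g\in\partial F(y)$. Hence

$$t^2\|z_{t+1}-y\|^2\le\|(t-1)(z_t-y)-\gamma(g_t-g)\|^2.$$

We have $\|g_t-g\|\le2$, and $E\{(g_t-g)'(z_t-y)\}\ge0$ by monotonicity. So the expectation of the left side grows by at most $4\gamma^2$ at each step. **Q.E.D.**

An *evaluation at level $k$* is this iteration with $M=2^{18}/s_k^2=O(4^k)$ steps. It returns $\hat y=z_{M+1}$ and $\hat v=(x-\hat y)/\gamma$. We call it *accurate* if $\|\hat v-v(w,\gamma)\|\le s_k/24$. By Markov's inequality, this has probability at least $63/64$ given the past.

A *batch at level $k$* is a sequence of $L\ge n_k$ such evaluations, where $L$ is fixed beforehand and the arguments may be chosen adaptively. The batch *fails* if more than $L/32$ of its evaluations are inaccurate. By the Azuma–Hoeffding inequality,

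$$\text{Prob}\{\text{the batch fails}\mid\text{the past}\}\le e^{-L/2048}\le e^{-\Lambda\ell_k}. \tag{10}$$

The *center* of a list of points is the point of the list around which the smallest ball containing more than half of the list has least radius.

**Lemma 3.3:** (a) If more than half of a list lies within $\tau$ of a point $z$, then its center lies within $3\tau$ of $z$.

(b) Let $V_0,\dots,V_L$ be nonnegative integers attached to the successive states of a batch that does not fail, and let $L\ge4V_0$. Suppose that always $V_{t+1}\le V_t+6$, and that $V_{t+1}\le\max\{V_t-1,0\}$ after an accurate evaluation. Then more than half of $V_0,\dots,V_{L-1}$ are zero.

**Proof:** (a) The least radius is at most $2\tau$, and the corresponding ball contains a point within $\tau$ of $z$.

(b) At most $V_0+6L/32$ accurate evaluations start from a positive value. So at most $V_0+7L/32<L/2$ of the values are positive. **Q.E.D.**

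### 3.2 Estimating the Distance to the Solution

We seek a value of $\gamma$, not too large, for which $\|v(w,\gamma)\|\le s_k$. The next lemma is the key step. It shows that two searches with a given slope threshold yield a value of $\gamma$ that meets a smaller threshold.

**Lemma 3.4:** Let $\sigma>0$, and suppose that

$$\|\bar v\|\le\sigma,\qquad\|\bar v-v(w,\gamma_1)\|\le\frac\sigma{16},\qquad\|v(w+32\bar v,\gamma_2)\|\le\sigma.$$

Then $\gamma=32\max\{\gamma_1,\gamma_2\}$ satisfies $\|v(w,\gamma)\|\le\sigma/4$.

**Proof:** Let $v=v(w,\gamma)$ and $u=v(w+32\bar v,\gamma/32)$. By Lemma 3.1(a), $\|u\|\le\sigma$. We apply Eq. (9) at the points $x-\gamma u/32$ and $x-\gamma v$. By monotonicity,

$$(u-32\bar v-v)'(32v-u)\ge0.$$

Therefore

$$1024\,\bar v'v\le33\,u'v+32\,\bar v'u\le33\sigma\|v\|+32\sigma^2.$$

Suppose that $\|v\|>\sigma/4$. Then the right side is less than $161\sigma\|v\|$. On the other hand, Lemma 3.1(a) gives

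$$\bar v'v\ge\|v\|^2-\frac{\sigma}{16}\|v\|>\frac3{16}\sigma\|v\|,$$

so the left side exceeds $192\sigma\|v\|$. This is a contradiction. **Q.E.D.**

**Procedure $G_k(x,w)$**

**Step 0** (*Lowest level*) If $k=0$, return $R/s_0$.

**Step 1** (*Direction*) Set $\gamma_1=G_{k-1}(x,w)$. Take the center of a batch of $n_k$ evaluations of $v(w,\gamma_1)$ at level $k$. Let $\bar v$ be its projection on the ball of radius $s_{k-1}$ around 0.

**Step 2** (*Magnification*) Set $\gamma_2=G_{k-1}(x,w+32\bar v)$, and

$$\bar t=\log_2\big(32\max\{\gamma_1,\gamma_2\}\big),\qquad\underline t=\bar t-\Lambda4^{I-k}-6.$$

**Step 3** (*Search*) Set $t=\bar t$. For $b=\Lambda^{\ell_k},\Lambda^{\ell_k-1},\dots,1$, perform a batch of $n_k$ moves, and then replace $t$ by a median of the $n_k$ values from which moves were made. A move evaluates $v(w,2^t)$ at level $k$. It increases $t$ by $b$ if $t<\underline t$ or $\|\hat v\|>3s_k/4$, and otherwise decreases $t$ by $b$.

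**Step 4** (*Output*) Return $2^{t+1}$.

**Proposition 3.1:** Let $\|w\|\le64s_k$, and suppose that no batch fails. Then $\gamma=G_k(x,w)$ satisfies

$$\|v(w,\gamma)\|\le s_k,\qquad\gamma s_k\le16d_k(x).$$

In particular, the estimate $\rho_k(x)=s_kG_k(x,0)$ satisfies

$$d(x)-\phi_k\le\rho_k(x)\le16d_k(x). \tag{11}$$

**Proof:** We use induction on $k$. The case $k=0$ follows from Lemma 3.1(b).

Let $k\ge1$. Both $w$ and $w+32\bar v$ have norm at most $64s_{k-1}$, so the induction hypothesis applies to both calls. By Lemma 3.3(a), the center in Step 1 is within $s_k/8=s_{k-1}/16$ of $v(w,\gamma_1)$. The same holds for $\bar v$, since $\|v(w,\gamma_1)\|\le s_{k-1}$. Lemma 3.4 with $\sigma=s_{k-1}$ now gives $\|v(w,2^{\bar t})\|\le s_k/2$.

Define, allowing the value $-\infty$,

$$t^-=\inf\{t\mid\|v(w,2^t)\|\le s_k\},\qquad t^+=\inf\{t\mid\|v(w,2^t)\|\le s_k/2\},$$

and let

$$K=\big[\max\{t^-,\underline t\},\ \max\{t^+,\underline t\}\big]\subset[\underline t,\bar t\,].$$

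When $t\notin K$, an accurate evaluation moves $t$ toward $K$. So Lemma 3.3(b) applies to

$$V=\max\{0,\lceil dist(t,K)/b\rceil-1\}.$$

It shows that a batch that starts within $\Lambda b$ of $K$ has its median within $b$ of $K$. The first batch starts within $\Lambda4^{I-k}+6\le\Lambda^{\ell_k+1}$ of $K$, so the final $t$ is within 1 of $K$. Hence $t+1\ge t^-$, which gives $\|v(w,\gamma)\|\le s_k$. Also,

$$\gamma\le4\max\{2^{t^+},2^{\underline t}\}.$$

It remains to bound these two numbers. If $t^+$ is finite, then $\|v(w,2^{t^+})\|=s_k/2$, and Lemma 3.1(c) gives

$$\tfrac12\,2^{t^+}s_k=\|x-y(w,2^{t^+})\|\le d(x)+\phi_k\le2d_k(x). \tag{12}$$

By Eq. (8), $J_k-J_{k-1}\le\Lambda4^{I-k}$. The induction hypothesis gives $2^{\bar t}s_k\le256d_{k-1}(x)$, and therefore

$$2^{\underline t}s_k\le4\cdot2^{-(J_k-J_{k-1})}d_{k-1}(x)\le4d_k(x).$$

Thus $\gamma s_k\le16d_k(x)$.

Finally, for $w=0$ we have $d(x)\le\gamma\|v(0,\gamma)\|+d(y(0,\gamma))\le\gamma s_k+\phi_k$ by Lemma 3.1(c). This proves Eq. (11). **Q.E.D.**

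### 3.3 Dynamic Stepsize Rule for a Fixed Level

The next procedure halves the distance $q$ times. Apart from a fixed overhead, it uses $O(q)$ evaluations, and it tolerates a constant fraction of inaccurate ones.

**Procedure $D_k(x,q)$**

**Step 1** (*Initialization*) Set $z=x$ and $\rho=\rho_k(x)$.

**Step 2** (*Stepsize adjustment*) Perform a batch of $n_k+4q$ moves. A move computes at level $k$ an estimate $\hat y$ of $y(0,\rho/s_k)$, with $z$ in the role of $x$. If $\|\hat y-z\|\le4\rho$, the move is *accepted*: set $z=\hat y$ and halve $\rho$. Otherwise keep $z$ and double $\rho$.

**Step 3** (*Output*) Return the center of the points $z$ from which moves were made.

**Proposition 3.2:** If no batch fails, then

$$d\big(D_k(x,q)\big)\le\max\{64\phi_k,\ 2^{-q}d(x)\}.$$

**Proof:** Let $\Delta=\max\{\phi_k,2^{-q-6}d(x)\}$. For a state $(z,\rho)$, put

$$\eta=\max\{d(z)-\phi_k,0\},\qquad U=\max\{\rho,\ \eta^2/\rho\}.$$

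Note that $\eta\le\sqrt{U\rho}\le U$. Let $U^+$ be the value of $U$ after a move. Any accepted move increases $\eta$ by at most $4\rho$, so $U^+\le50U$. Any rejected move gives $U^+\le2U$.

Suppose now that the evaluation is accurate, so that $\|\hat y-y\|\le\rho/24$.

If the move is accepted, then $\|v\|\le5s_k$, and Lemma 3.1(c) gives $d(\hat y)\le\phi_k+\rho/24$. Hence $U^+=\rho/2\le U/2$.

If it is rejected, then $d(z)>3\rho$ by Lemma 3.1(b), and $U^+=\max\{2\rho,\eta^2/(2\rho)\}$. For $\eta\ge2\rho$, this equals $U/2$. For $\eta<2\rho$, we have $\phi_k>\rho$, so $U^+=2\rho<2\Delta$.

Thus an accurate evaluation always gives $U^+\le\max\{U/2,2\Delta\}$. By Eq. (11), initially $U=\rho\le2^{q+10}\Delta$. Lemma 3.3(b) therefore applies to

$$V=\max\{0,\lceil\log_2(U/(2\Delta))\rceil\},$$

with $V_0\le q+9$. It follows that more than half of the points satisfy $d(z)\le3\Delta$. By Lemma 3.3(a), the center is within $9\Delta\le64\Delta$ of $x^*$, and $64\Delta$ is the asserted bound. **Q.E.D.**

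### 3.4 Dynamic Choice of the Level

Dividing the budget equally among the levels would lose a factor of $I$. Instead, each level first lets the lower levels work. It gives them the second half of its budget only if they made enough progress in the first half.

**Procedure $S_k(x)$**

**Step 0** (*Lowest level*) If $k=0$, return $x$.

**Step 1** (*Trial*) Set $y=S_{k-1}(x)$, and compute $\rho_k(x)$ and $\rho_k(y)$.

**Step 2** (*Progress test*) If $\rho_k(y)\le2^{-q_k}\rho_k(x)$, set $z=S_{k-1}(y)$. Otherwise set $z=D_k(x,q_k)$.

**Step 3** (*Output*) Compute $\rho_k(z)$. Let $\zeta$ be whichever of $y$ and $z$ has the smaller estimate, and return $D_k(\zeta,5)$.

**Proposition 3.3:** Apply $S_I$ four times in succession, starting from any point of $X$. If no batch fails, the final point is within $64r_J$ of $x^*$.

**Proof:** Let $k\ge1$. By Eq. (11), $d(\zeta)\le17\max\{\phi_k,\min\{d(y),d(z)\}\}$. Proposition 3.2 then gives

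$$d(S_k(x))\le\max\big\{64\phi_k,\ \min\{d(y),d(z)\}\big\}. \tag{13}$$

We claim that also

$$d(S_k(x))\le\max\{64\phi_k,\ 2^{-q_k}d(x)\}. \tag{14}$$

If the progress test is not passed, this follows from Eq. (13) and Proposition 3.2. If it is passed, then

$$d(\zeta)\le\phi_k+2^{-q_k}\rho_k(x)\le17\max\{\phi_k,2^{-q_k}d(x)\},$$

and Step 3 gives Eq. (14). For $k=0$, Eq. (14) is trivial.

Next, the test is passed whenever $d(y)>64\phi_{k-1}$. Indeed, Eq. (14) at level $k-1$ then gives $d(y)\le2^{-2q_k}d(x)$. Since $d(x)\ge d(y)>64\phi_k$ and $q_k\ge5$, Eq. (11) yields

$$\rho_k(y)\le16d(y)\le32\cdot2^{-2q_k}\rho_k(x)\le2^{-q_k}\rho_k(x).$$

Say that a point has *depth* $u$ if it is within $64r_u$ of $x^*$. Define nondecreasing maps $Z_k$, with values at most $J_k$, by $Z_0(u)=0$ and

$$Z_k(u)=\max\big\{\min\{J_k,u+q_k\},\ Z_{k-1}(Z_{k-1}(u))\big\}.$$

We show by induction that if $x$ has depth $u$, then $S_k(x)$ has depth $Z_k(u)$. The first term of the maximum comes from Eq. (14). For the second, either the test is passed and $z$ has depth $Z_{k-1}(Z_{k-1}(u))$, or it is not passed and $y$ has depth $J_{k-1}$. In both cases Eq. (13) applies.

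Let $a_k$ be the number of iterations of $Z_k$ needed to go from 0 to the fixed point $J_k$, so that $a_0=0$. After $\lceil a_{k-1}/2\rceil$ iterations, the value is at least $J_{k-1}$. Each further iteration adds at least $q_k$ until $J_k$ is reached. Hence

$$a_k\le\frac{a_{k-1}}2+\frac32+\frac{J_k-J_{k-1}}{q_k}.$$

By Eq. (8),

$$a_I\le3+\sum_{k=1}^I\frac{4^{k-I}(J_k-J_{k-1})}{\Lambda}\le4.$$

Since every point has depth 0 and $J_I=J$, the proof is complete. **Q.E.D.**

We can now describe the whole method. Let $x$ be the result of four applications of $S_I$, and let $\rho=\rho_I(x)$. Starting at $x$, perform $M=2^{28}\Lambda4^I$ steps of the method (2) with stepsize $\rho/(C\sqrt M)$, projecting on $\{z\in X\mid\|z-x\|\le\rho\}$. Return the average $\hat x$ of the $M$ points at which subgradients were taken.

**Proof of Proposition 2.1:** We first count the batches at level $k\ge1$, writing $\ell=\ell_k$. There are at most $2^{\ell+1}$ calls of $S_k$. Each makes at most two calls of $D_k$ and, including these, at most five computations of $\rho_k$. Each call of $G_{k+1}$ makes two calls of $G_k$. By induction on $\ell$, there are at most $11\ell2^\ell$ calls of $G_k$, and each has $\ell+2$ batches of its own. So level $k$ has at most

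$$11\ell(\ell+2)2^\ell+2^{\ell+2}\le e^{5\ell}-1 \tag{15}$$

batches.

Leave aside the $4q_k$ additional moves in each call $D_k(x,q_k)$ made in Step 2 of $S_k$. The remaining work in the batches is

$$\sum_{\ell\ge1}O\big(\ell^22^\ell\cdot\Lambda\ell\cdot4^{I-\ell}\big)=O(\Lambda4^I).$$

The additional moves of one such call cost $O(4^kq_k)=O(\Lambda2^I2^{k-1})$. The call takes the place of a subtree with $2^{k-1}$ leaves in the complete binary recursion tree of $S_I$. These subtrees are disjoint, and the four trees have $4\cdot2^I$ leaves in all. So these moves also cost $O(\Lambda4^I)$. Consequently, the method always uses at most $c_0\Lambda4^I$ subgradients, for an absolute constant $c_0$.

Choose the largest $I\ge1$ with $c_0\Lambda4^I\le N$. If there is none, return any point of $X$. Let $c=112c_0$. Since $\Lambda\le7\ln(1/\delta)$, Eq. (5) implies that $I$ exists, that Eq. (7) holds, and that

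$$2^{-I}\le\sqrt{c\ln(1/\delta)/N}.$$

Suppose that no batch fails. Then $d(x)\le64r_J$ and $\rho\le1024r_J$. By Proposition 3.1 and Lemma 3.1(c), the point $y=y(0,\rho/s_I)$ satisfies

$$\|y-x\|\le\rho,\qquad F(y)-F^*\le s_Ir_J.$$

Let $x_t$ be the points of the last $M$ steps, and let $g_t=g(\omega_t,x_t)/C$. Summing the usual inequalities for $\|x_{t+1}-y\|^2$ gives $\sum_tg_t'(x_t-y)\le\rho\sqrt M$. Each term differs by at most $4\rho$ from its conditional mean, which is at least $F(x_t)-F(y)$. By the Azuma–Hoeffding inequality and convexity, with probability at least $1-e^{-\Lambda}$,

$$F(\hat x)-F(y)\le7\rho\sqrt{\Lambda/M}\le2^{-I-1}r_J.$$

Thus $F(\hat x)-F^*<2^{-I}r_J$, which is the cost estimate in Eq. (6). The distance estimate follows from Eq. (4).

By Eqs. (10) and (15), the total probability of failure is at most $\sum_{\ell\ge1}e^{(5-\Lambda)\ell}\le\delta$. **Q.E.D.**

### 3.5 Multiple Optimal Solutions

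**Proposition 3.4:** Let Eq. (4) hold with $dist(x,X^*)$ in place of $\|x-x^*\|$. Let an integer $H\ge\max\{J,1\}$ be given, and put $h=\lceil\log_2(H+1)\rceil$. There are an absolute constant $\bar c$ and a method, with inputs $C$, $R$, $N$, $\delta\in(0,1/4]$, and $H$, that uses at most $N$ component subgradients and has the following property. If

$$N\ge\bar c\Big(T_J+\kappa_J^2\,h\ln^2\frac h\delta\Big),$$

then $f(\hat x)-f^*<mCr_J/\kappa_J$ and $dist(\hat x,X^*)\le r_J$ with probability at least $1-\delta$.

**Proof:** Let $d(x)=dist(x,X^*)$. Lemma 3.1 remains true, by comparison with nearest points of $X^*$. The fact that $d$ is the distance to a single point was used only in Eq. (12) and in Step 3 of $D_k$. We modify these two places.

In $G_k$, use only $w=0$ and omit Steps 1 and 2. Set $\bar t=\log_2(2R/s_k)$ and $\underline t=\bar t-H$, and search with $b=\Lambda^h,\dots,\Lambda,1$. Lemma 3.1(b) gives $t^+\le\bar t$ and $2^{t^+}s_k\le2d(x)$. Also $2^{\underline t}s_k=2r_H\le2\phi_k$. So the conclusions of Proposition 3.1 hold for $w=0$.

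In Step 3 of $D_k$, draw $2\Lambda\ell_k$ of the points independently and uniformly, and return the one with the least estimate $\rho_k$. With probability at least $1-e^{-\Lambda\ell_k}$, some drawn point has $d(z)\le3\Delta$. By Eq. (11), the returned point then has $d(z)\le49\Delta$. So Proposition 3.2 holds.

Level $k$ now has $O(h\Lambda\ell_k2^{\ell_k})$ batches and selections. Take $\Lambda=\lceil c_1\ln(h/\delta)\rceil$ with a sufficiently large absolute constant $c_1$. The total probability of failure is then at most $\delta$.

Finally, take $q_k=h\Lambda^22^{I-k}$. The work is $O(h\Lambda^24^I)$, and the proof of Proposition 3.3 applies when $\kappa_J<2^I$ and $4T_J\le h\Lambda^24^I$. We choose the largest affordable $I$ and conclude as before. **Q.E.D.**

Since $J\le T_J$, we may always take $H=N$. Consider a set of sharp minima, that is, Eq. (3) with $p=0$. This includes every polyhedral $f$ over a polytope, such as the Lagrangian duals in [12] with bounded multipliers. For fixed $\delta$ and all sufficiently large $N$, the additional term is negligible, and with probability at least $1-\delta$,

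$$dist(\hat x,X^*)\le R\exp\Big(-\frac{c_2\,\mu^2N}{m^2C^2}\Big),$$

where $c_2>0$ is an absolute constant. Proposition 3.10 of [12] gives a contraction of this order per cycle, where each cycle uses $f^*$ and the values of all $m$ components.

## 4 A Lower Bound on the Convergence Rate

We consider methods that choose $x_1,\dots,x_N\in X$ adaptively, possibly at random, and observe only the vectors $g(\omega_t,x_t)$. They may know the numbers $\kappa_j$. The method of Proposition 2.1 is of this type.

**Proposition 4.1:** Let $J\ge1$ and $8\le\kappa_1\le\dots\le\kappa_J$, and put $\kappa_j=\kappa_J$ for $j>J$. There is a finite family of problems with $X=[0,R]$, $C=1$, and a common $m$, for each of which $\kappa_1,\dots,\kappa_{J+3}$ is admissible, such that the following holds. If $\delta\le1/4$ and a method achieves $|\hat x-x^*|\le r_{J+3}$ with probability at least $1-\delta$ on every problem of the family, then

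$$N\ge c_3\Big(T_{J+3}+\kappa_{J+3}^2\ln\frac1\delta\Big),$$

where $c_3>0$ is an absolute constant.

**Proof:** Let $A=\lfloor(J+3)/2\rfloor$. For $a=1,\dots,A$, let $\sigma_a$ be the power of 2 in $[2/\kappa,4/\kappa)$, where $\kappa=\kappa_{\max\{1,2a-2\}}$. Then

$$\frac12\ge\sigma_1\ge\dots\ge\sigma_A,\qquad\sigma_A<\frac4{\kappa_J},\qquad\sum_{a=1}^A\sigma_a^{-2}\ge\frac{T_J}{32}.$$

Given bits $\theta_1,\dots,\theta_A$, let $K_0=[0,R)$. Let $K_a$ be the first or the last half-open quarter of $K_{a-1}$, according to $\theta_a$, and let $x^*$ be the midpoint of $K_A$.

Define $\psi$ on $X$ to be negative for $x<x^*$ and positive for $x\ge x^*$. Its absolute value is $\sigma_a$ on $K_{a-1}\setminus K_a$, is $\sigma_A$ on $K_A$, and is $\sigma_1$ at $R$. This is a nondecreasing, right-continuous step function.

Let $m=2/\sigma_A$. Choose $z_1,\dots,z_m\in\Re$ so that, for each $x\in X$, the fraction of them with $z_i\le x$ is $(1+\psi(x))/2$. Take $f_i(x)=|x-z_i|$, with subgradient $+1$ for $x\ge z_i$ and $-1$ otherwise. Then $F$ has right derivative $\psi$, and an observation at $x$ is a random sign with mean $\psi(x)$.

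To check admissibility, let $|x-x^*|\ge r_j$ and $a=\lfloor j/2\rfloor+1$. If $a\le A$, then $K_a$ has length at most $r_j/2$. So in all cases $|\psi|\ge\sigma_{\min\{a,A\}}\ge2/\kappa_j$ on the outer half of the segment from $x^*$ to $x$. This gives Eq. (4).

Distinct bit strings have solutions at least $3r_{2A}\ge3r_{J+3}$ apart. Hence the method identifies all the bits with probability at least $1-\delta$.

Let the bits be independent and uniform, and let $Y_1,\dots,Y_N$ be the observations. We write $\mathcal I$ for mutual information, always conditioned on the internal randomness of the method. By Fano's inequality and the chain rule,

$$\frac18\le\sum_{t=1}^N\mathcal I\big(\theta_a;Y_t\mid\theta_1,\dots,\theta_{a-1},Y_1,\dots,Y_{t-1}\big). \tag{16}$$

Fix the conditioning variables in one term; they determine $x_t$ and $K_{a-1}$. If $x_t\notin K_{a-1}$, the information is zero. Otherwise, the two conditional means of $Y_t$ given $\theta_a$ lie in $[-\sigma_a,\sigma_a]$. At least one value of $\theta_a$ makes $x_t\notin K_a$; let $\pi$ be its conditional probability. Bounding relative entropy by the $\chi^2$ divergence, we find that the information is at most

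$$\frac{\pi(1-\pi)(2\sigma_a)^2}{1-\sigma_a^2}\le\frac{16}3\sigma_a^2\,\pi.$$

The term in Eq. (16) is therefore at most $\frac{16}3\sigma_a^2\,\text{Prob}\{x_t\in K_{a-1}\setminus K_a\}$. For fixed $t$, these events are disjoint. Dividing Eq. (16) by $\sigma_a^2$ and summing over $a$, we obtain

$$\frac{T_J}{256}\le\frac{16}3N. \tag{17}$$

Now take two bit strings that differ only in $\theta_A$. Their means differ only on $K_{A-1}$, and there by at most $2\sigma_A$. So the relative entropy $D$ between the two laws of the observations is at most $\frac{16}3\sigma_A^2N$. The two error probabilities of any test sum to at least $e^{-D}/2$ (see Tsybakov [17], Chapter 2). Hence

$$\ln\frac1{4\delta}\le\frac{256}{3}\,\frac N{\kappa_J^2}. \tag{18}$$

Since $\kappa_J^2\le T_J$ and $T_{J+3}\le4T_J$, Eqs. (17) and (18) give the result. **Q.E.D.**
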